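# A Short Proof of the LODO Representability Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned preconditioner must be cheap to apply and still able to express many matrices. The LODO optimizer of Liao, Dangovski, Foerster and Soljačić builds one from trainable block-diagonal matrices and fixed random permutations. Their main theorem bounds the probability that such a product can represent every sparse linear neural network of a given size. We give a shorter proof of this theorem from two elementary facts: entropy is at most the logarithm of the support size, and an $n\times n$ matrix with at most $n$ nonzero entries has an empty row for every row that needs splitting. These replace Pinsker's inequality and the construction of fanin and fanout forests. The proof uses the same width and depth as the original and gives a stronger probability bound.

## 1 Introduction

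Quasi-Newton methods multiply the gradient by an estimate of the inverse Hessian. A dense estimate is too expensive for a large model, so one chooses a structured family of matrices and asks what it contains. Liao et al. (2023) answer this question for LODO in their representability theorem (their Theorem 4.2). It says that a sufficiently deep LODO network can reproduce all sparse linear networks of a given size, with a failure probability controlled by the entropy of a card shuffle.

Their proof converts the entropy into a total variation estimate and uses this to count the permutations that the network cannot perform. It then builds each sparse layer from a forest of copying trees and a forest of summing trees, both of which must fit on the available wires. We replace the first step by a direct count and the second by repeated use of one $2\times2$ identity.

**Claims and Evidence.** We prove the representability theorem at full strength, including the version in which one draw of the permutations serves all target networks. The only outside facts used are Jensen's inequality and the support bound for entropy. The same argument improves the dependence on the entropy deficit from $\sqrt\epsilon$ to $\epsilon$, and removes the factor $n!$ for a single target. We also give a short proof of the other theorem of Liao et al., on learning dynamics.

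Section 2 reviews earlier work, Section 3 fixes notation, and Section 4 states the theorems. Section 5 compares the proofs and Section 6 concludes. The complete proof of the main theorem is in Appendix A.

## 2 Related Work

The closest work is Appendix C of Liao et al. (2023), the only earlier proof of the theorem that we know. We keep its outline, which is to cut the network into segments, make each segment perform a permutation, and absorb the arithmetic into the last layer of each segment. We also keep its change of variables identifying a segment with a shuffle. Both steps are proved again here.

Routing with $2\times2$ switches is classical (Beneš, 1965), as is routing with copying (Thompson, 1977). Dao et al. (2020) prove an analogous expressiveness theorem for deterministic butterfly wiring. They write a matrix with at most $n$ nonzero entries in terms of permutations and two butterfly matrices, each of depth $\log_2 n$. Splitting a dense row into sparser rows is known in numerical linear algebra as matrix stretching (Grcar, 2012). Stretching enlarges the matrix, whereas our version keeps its size fixed by reusing empty rows.

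Another line of work estimates how quickly random switching networks mix (Czumaj, 2015; Mironov, 2026). Mathur and Kerenidis (2026, Lemma 37) route subsets through random matchings. Like Liao et al. and this paper, they use the fact that any outcome of random switch settings can also be obtained by choice. We need none of these mixing estimates, because the theorem takes the entropy deficit as a parameter.

## 3 How the Network Works

Fix an even width $n\ge2$, written $\tilde n$ by Liao et al. A *block matrix* is a real $n\times n$ block-diagonal matrix with $2\times2$ blocks. The LODO network of depth $N$ is

$$
\tilde G(\theta)=B_1P_1B_2P_2\cdots B_NP_N. \tag{1}
$$

The $P_i$ are independent uniform permutation matrices, and the $B_i$ are block matrices whose entries form the parameter vector $\theta$. Given the $P_i$, the network *represents* $\tilde F$ if $\tilde G(\theta)=\tilde F$ for some $\theta$.

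Fix integers $d,k\ge1$. A *target* $\tilde F$ is a linear neural network of depth $d$ with at most $n$ inputs, at most $n$ outputs, and at most $n$ connections per layer. Each neuron has at most $k$ incoming and at most $k$ outgoing connections.

A hidden neuron with no incoming connection outputs zero and can be deleted, so we may assume that each layer has at most $n$ neurons. After padding with zeros, a target is a product of $d$ matrices of size $n\times n$. Each has at most $n$ nonzero entries in total and at most $k$ in any row or column.

## 4 Theoretical Properties of the Network

### 4.1 Preconditioner Expressiveness

The theorem is stated in terms of the entropy that a shuffle still lacks after $M$ rounds. Logarithms are natural unless a base is shown. Measuring entropy in bits would only weaken the bounds.

**Definition 4.1** (Liao et al., 2023). Shuffle $n$ elements in $M$ independent rounds. In each round, draw a uniform perfect matching and toss a fair coin for each of its $n/2$ pairs to decide whether to swap it. Define $\epsilon(Mn/2,n)$ so that the entropy of the resulting permutation given the matchings has expectation $\log n!-\epsilon(Mn/2,n)$.

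**Theorem 4.2.** *Let $L=2d(\lceil\log_2k\rceil+1)$. Let $M\ge1$ and $N\ge LM$ be integers, and write $\epsilon=\epsilon(Mn/2,n)$. Then the network (1) represents*

*(a) any given target with probability at least $e^{-L\epsilon}$;*

*(b) all targets simultaneously with probability at least $1-L\,n!\,\epsilon$.*

*In particular, it represents all targets simultaneously with probability at least*

$$
1-n!\,N\sqrt{\epsilon/2}. \tag{2}
$$

The proof is in Appendix A. For $N=LM$, the bound (2) reads

$$
1-n!\,N\sqrt{\frac12\,\epsilon\!\left(\frac{nN}{4d(\lceil\log_2k\rceil+1)},\,n\right)},
$$

which is the theorem of Liao et al. For other depths $N\ge L$, take $M=\lfloor N/L\rfloor$.

### 4.2 Inverse Hessian Learning Dynamics

Theorem A.1 of Liao et al. is independent of representability. It concerns a simplified LODO with Hessian $H$, noise $s_t$ and learning rate $\alpha>0$. It compares the true dynamics with a version in which the matrix driving $b_t$ is frozen:

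$$
\begin{aligned}
A_{t+1}&=A_t-\alpha Hb_{t+1}b_t^TH^2, & b_{t+1}&=A_tb_t-s_t,\\
A'_{t+1}&=A'_t-\alpha Hb'_{t+1}(b'_t)^TH^2, & b'_{t+1}&=A_0b'_t-s_t.
\end{aligned}
$$

As in that paper, $A'_0=A_0$, $b_0=b'_0=0$, the spectral norm $\|A_0\|$ is less than $1$, and the noise is bounded.

**Theorem 4.3** (Liao et al., 2023). *Under these assumptions,*

$$
\lim_{\rho\to0}\ \limsup_{\alpha\to0}\ \frac1\rho\,\big\|A_{\lfloor\rho/\alpha\rfloor}-A'_{\lfloor\rho/\alpha\rfloor}\big\|=0.
$$

Appendix B proves this by showing that the norm is $O(\rho^2)$ uniformly in $\alpha$.

## 5 Discussion

On the probabilistic side, representability depends only on which permutations a segment can perform. Entropy bounds their number directly, so relative entropy, total variation distance and Pinsker's inequality all drop out. The square root in (2) came from that detour.

On the algebraic side, the original proof describes two global forests and illustrates their placement with a figure. Our induction would produce such trees if it were unrolled, but they never have to be defined, placed on wires or given weights. The whole width constraint reduces to the observation that there are enough empty rows.

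Removing the factorial also matters quantitatively. With probability $(n-1)^{-M}$, every matching contains the pair $\{1,2\}$, and then the shuffle takes at most $2(n-2)!$ values. Hence $\epsilon\ge(n-1)^{-M}\log\binom n2$. For $n\ge4$ and $M\le n$, this gives $\epsilon\ge n^{-n}\ge(n!)^{-2}$, so (2) is negative. The bound in (a) is always positive, and it is close to $1$ as soon as $L\epsilon$ is small. Like the original theorem, ours makes no claim about how quickly $\epsilon$ tends to zero.

## 6 Conclusion

Row splitting shows that every target is itself a LODO network of depth $L$ with suitably chosen permutations. The support bound shows that $M$ random layers can stand in for any one of these permutations with probability at least $e^{-\epsilon}$. These two statements give the representability theorem.

## A Proof of the Representability Theorem

*Proof of Theorem 4.2.* The first part routes one permutation, the second factors one sparse matrix, and the third combines them.

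**First part.** Consider a segment $B_1P_1\cdots B_mP_m$ with $m\ge M$ layers. Let $S$ be the set of permutation matrices it produces when each $2\times2$ block is the identity or the swap. The matrices $R_i=P_i\cdots P_m$ are independent and uniform, since $(P_i)\mapsto(R_i)$ is a bijection, and

$$
B_1P_1\cdots B_mP_m=R_1\,(R_1^{-1}B_1R_1)\cdots(R_m^{-1}B_mR_m).
$$

Set the blocks of $B_1,\dots,B_M$ by fair coins, and set any remaining $B_i$ to the identity. The product following $R_1$ is then the shuffle of Definition 4.1. Given the $P_i$, it takes at most $|S|$ values, so its entropy is at most $\log|S|$. Therefore

$$
\log n!-\epsilon\ \le\ \mathbb E\log|S|\ \le\ \log\mathbb E|S|.
$$

For a fixed permutation matrix $Q$, replacing $P_m$ by $P_mQ$ turns $S$ into $SQ$ without changing its distribution. All permutations are thus equally likely to lie in $S$, and

$$
\Pr[Q\in S]=\frac{\mathbb E|S|}{n!}\ge e^{-\epsilon}. \tag{3}
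$$

**Second part.** Call a matrix *elementary* if it equals $PBQ$ for a block matrix $B$ and permutation matrices $P,Q$. The transpose of an elementary matrix is elementary.

Let $W$ be an $n\times n$ matrix with at most $n$ nonzero entries in total and at most $2^j$ per row, where $j\ge1$. Call a row *heavy* if it has two or more nonzero entries. The rows average at most one nonzero entry, so there are at least as many zero rows as heavy rows. Pair each heavy row with its own zero row, and pair the remaining rows arbitrarily.

Write each heavy row as $u+v$ by dividing its nonzero entries as evenly as possible. On its pair,

$$
\begin{pmatrix}u+v\\0\end{pmatrix}=\begin{pmatrix}1&1\\0&0\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}.
$$

Using identity blocks on the other pairs, we obtain $W=EW'$, where $E$ is elementary and $W'$ has at most $2^{j-1}$ nonzero entries per row. Entries have moved only within their columns, so the column counts and the total count are unchanged.

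Now let $W$ be a layer of a target, and put $r=\lceil\log_2k\rceil$. Apply this step $r$ times to the rows and then, in transposed form, $r$ times to the columns. What remains has at most one nonzero entry in each row and column. It is a diagonal matrix times a permutation matrix, and so is elementary. Hence $W$ is a product of $2r+1$ elementary matrices.

**Third part.** A target is therefore a product of $d(2r+1)\le L-1$ elementary matrices. Merging adjacent permutations and padding with identities gives

$$
\tilde F=C_1Q_1C_2Q_2\cdots C_LQ_L,
$$

where the block matrices $C_j$ and permutation matrices $Q_j$ depend only on $\tilde F$.

Cut the network (1) into $L$ consecutive segments of at least $M$ layers each. Their sets $S_1,\dots,S_L$ are independent. If $Q_j\in S_j$, we can set segment $j$ equal to $Q_j$. Multiplying its leftmost block matrix on the left by $C_j$ then makes it equal to $C_jQ_j$. So the network represents $\tilde F$ whenever $Q_j\in S_j$ for every $j$, and (3) gives (a).

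If every $S_j$ contains every permutation, the network represents all targets. By (3) and a union bound, this condition fails with probability

$$
q\le L\,n!\,(1-e^{-\epsilon})\le L\,n!\,\epsilon,
$$

which gives (b). Finally, $q\le\sqrt q\le\sqrt{L\,n!\,\epsilon}\le n!\,N\sqrt{\epsilon/2}$, because $q\le 1$, $L\le N$ and $n!\ge2$. This gives (2). ∎

**Remark.** Doubling the depth removes the factorial from (b) as well. For $N\ge2LM$, cut the network into $2L$ segments of at least $M$ layers. The first part gives $\mathbb E\log(n!/|S|)\le\epsilon$ for each. By Markov's inequality and a union bound, all $2L$ sets have more than $n!/2$ elements with probability at least $1-2L\epsilon/\log2$. For two such sets $S,S'$ and any permutation $Q$, the sets $S$ and $Q(S')^{-1}$ must intersect, so $Q\in SS'$. This standard pigeonhole argument shows that each consecutive pair of segments performs every permutation. The third part then represents all targets.

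## B Proof of the Approximation Theorem

*Proof of Theorem 4.3.* We use a standard bootstrap argument. Put

$$
\delta=\tfrac12(1-\|A_0\|),\qquad K=\delta^{-1}\sup_t\|s_t\|,\qquad C=\|H\|^3K^2.
$$

Take $\rho>0$ with $C\rho\le\delta$, and consider only times $t\le\rho/\alpha$.

**First part.** We claim that $\|b_t\|,\|b'_t\|\le K$ and $\|A_t-A_0\|\le C\alpha t$. This holds at $t=0$. If it holds at $t$, then both $A_t$ and $A_0$ have norm at most $1-\delta$. Thus $b_{t+1}$ and $b'_{t+1}$ have norm at most $(1-\delta)K+\delta K=K$. It follows that $\|A_{t+1}-A_t\|\le C\alpha$, which completes the induction.

**Second part.** The difference $e_t=b_t-b'_t$ satisfies $e_0=0$ and $e_{t+1}=A_0e_t+(A_t-A_0)b_t$. Summing a geometric series gives $\|e_t\|\le C\rho K/(2\delta)$. Since

$$
b_{t+1}b_t^T-b'_{t+1}(b'_t)^T=e_{t+1}b_t^T+b'_{t+1}e_t^T,
$$

each step changes $A_t-A'_t$ by at most $\alpha C^2\rho/\delta$ in norm. There are at most $\rho/\alpha$ steps, so

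$$
\big\|A_{\lfloor\rho/\alpha\rfloor}-A'_{\lfloor\rho/\alpha\rfloor}\big\|\le C^2\rho^2/\delta
$$

for every $\alpha>0$. Divide by $\rho$ and let $\rho\to0$. ∎
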